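# In linearly closed models, ridge reconstruction of partially observed functional data is almost surely optimal whenever any method is

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kraus and Stefanucci (2020) showed that ridge reconstruction of the missing part of a curve approaches the best linear reconstruction under essentially no assumptions. Their error is an average over curves. We ask whether the reconstruction of a given curve converges as the training sample grows. The curves are independent, identically distributed, centered and continuous, with bounded fourth moments. In this generality no method, linear or not, converges almost surely to the best linear reconstruction. This remains so when the training curves are complete, the covariance on the observed set is known and the standardized principal component scores are bounded. On the other hand, suppose that the observation sets are drawn independently of the curves and cover each pair of points with probability bounded away from zero. Then, in every model closed under linear operations on independent copies and Gaussian variables, suitably tuned ridge reconstruction converges almost surely if any method does. It also converges almost surely under an integral test on the tails of linear functionals. Among tail bounds no smaller than $x^{-2}$, this test cannot be weakened for any method. In contrast, the conditional expectation can be recovered almost surely and uniformly for all curves with integrable supremum, provided that the training curves can have arbitrarily small missing sets.

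**Key words and phrases:** Almost sure convergence; functional data; orthogonal series; partial observation; ridge regularization; universal consistency.

## 1 Introduction

Let $\mathcal I=[0,1]$. By a *curve* we mean a random element $X$ of $C(\mathcal I)$ with mean zero and $\sup_t\mathbb E X(t)^4<\infty$. Its covariance function $\rho$ is then continuous. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\|\cdot\|_\infty$ for the supremum norm.

Independent copies $X_1,X_2,\dots$ of $X$ are observed on sets $O_1,O_2,\dots$. These sets are finite unions of intervals, independent and identically distributed, and independent of the curves. A further curve $X$ is observed on a fixed set $O$, a finite union of closed intervals of positive length. The task is to reconstruct its restriction $X_M$ to $M=\mathcal I\setminus O\neq\emptyset$.

Let $\mathscr R_{OO}$ and $\mathscr R_{MO}$ be the integral operators with kernel $\rho$ on $O\times O$ and $M\times O$. Let $\lambda_j$ be the positive eigenvalues of $\mathscr R_{OO}$ and $\varphi_j$ the eigenfunctions. The standardized scores $\xi_j=\lambda_j^{-1/2}\langle X_O,\varphi_j\rangle$ form an orthonormal basis of the closed linear span $H_O$ of the variables $X(t)$, $t\in O$. The best linear reconstruction of $X(u)$ is its projection on $H_O$, that is,

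$$\tilde X_M=\sum_j\xi_j\psi_j,\qquad \psi_j(u)=\mathbb E\{\xi_jX(u)\},\quad u\in M. \tag{1}$$

The series converges in mean square because $\sum_j\|\psi_j\|^2\le\mathbb E\|X_M\|^2$.

Kraus (2015) estimated (1) by the ridge reconstruction

$$\hat X_M^{(\alpha)}=\hat{\mathscr R}_{MO}(\hat{\mathscr R}_{OO}+\alpha\mathscr I_O)^{-1}X_O, \tag{2}$$

where $\mathscr I_O$ is the identity. His analysis required the map $X_O\mapsto\tilde X_M$ to be Hilbert–Schmidt. Kneip and Liebl (2020) pointed out that this excludes natural examples and studied a truncation of (1). Kraus and Stefanucci (2020) then removed the requirement. Their theorem needs fourth moments and a condition on the observation sets, but nothing about the eigenvalues or the optimal operator.

That theorem concerns an expectation over the curve being reconstructed. Someone who holds one incomplete curve, and recomputes its reconstruction as data arrive, wants to know whether this particular sequence settles at the right answer. Prediction at a fixed curve was studied in functional regression by Cai and Hall (2006), under decay conditions on the eigenvalues, the slope and the curve. We are not aware of an answer without such conditions.

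A *method* is a sequence $\hat X_n$ of $L^2(M)$-valued measurable functions of $X_O$, the first $n$ training observations and possibly an independent randomization. It need not be linear. We call it *optimal in probability*, or *almost surely optimal*, for $X$ if $\|\hat X_n-\tilde X_M\|\to0$ in the respective sense. Almost sure optimality means convergence for almost every curve along almost every training sequence.

We show that no method is almost surely optimal for all curves, and that the ridge method reaches the limit of what is possible in two senses. First, on a model closed under linear operations, as defined in Section 2.2, it succeeds whenever any method does. Second, it succeeds under an integral test on tails that no method can improve. The difficulty comes from the linear target: the conditional expectation, usually regarded as the harder object, can be learned almost surely.

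For conditional expectations and complete data, strong universal pointwise consistency is known; see Algoet (1999) and Györfi et al. (2002, Chapter 25). The closest impossibility results that we know concern forecasting of stationary ergodic sequences (Bailey, 1976; Ryabko, 1988; Györfi et al., 1998). We borrow their strategy of changing the distribution after the method has nearly converged. Here, however, the observations are independent, and the change has to be hidden among the principal components. We also use classical ideas on orthogonal series, credited where they occur. A divergent orthogonal series does not by itself give impossibility, since a subsequence of its partial sums always converges almost surely.

Section 2 contains the theorems and their proofs, and Section 3 applies them to three families of models.

## 2 Main results

### 2.1 Almost sure behavior of the ridge method

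Let $U_i(s,t)$ be the indicator that $s,t\in O_i$, and let $N(s,t)=\sum_{i\le n}U_i(s,t)$. Since the mean is zero, we use in (2) the operators with kernel

$$\hat\rho(s,t)=\frac1{N(s,t)}\sum_{i=1}^nU_i(s,t)X_i(s)X_i(t),$$

where $0/0=0$. This kernel need not be nonnegative definite, and we set (2) to zero if the inverse does not exist. We assume that

$$\inf_{s,t\in\mathcal I}P(s,t\in O_1)>0, \tag{3}$$

which is the condition of Kraus and Stefanucci (2020) for identically distributed sets. The regularization parameter $\alpha_n>0$ is to satisfy

$$\alpha_n\to0,\qquad n\alpha_n^3/\log\log n\to\infty. \tag{4}$$

We measure the tails of linear functionals of $X_O$ by the nonincreasing function

$$\tau_X(x)=\sup\{\mathbb E(\eta^2-x^2)_+:\ \eta\in H_O,\ \mathbb E\eta^2\le1\}.$$

Let $\tilde X_M^{[m]}$ be the sum of the terms in (1) with $\lambda_j>2^{-m}$.

**Theorem 1.** *Assume (3). Let $\alpha_n$, which may depend on the data, satisfy (4) almost surely, and put $m_n=\lfloor\log_2(1/\alpha_n)\rfloor$.*

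*(i) For every curve, $\|\hat X_M^{(\alpha_n)}-\tilde X_M^{[m_n]}\|\to0$ almost surely.*

*(ii) If*

$$\int_1^\infty\frac{\tau_X(x)^{1/2}}x\,dx<\infty, \tag{5}$$

*then the series (1) converges almost surely in $L^2(M)$, and the ridge method is almost surely optimal.*

*Both statements also hold for the values at any fixed $u\in M$.*

*Proof.* We treat $L^2(M)$. For a fixed $u$ the proof is the same with $L^2(M)$ replaced by $\mathbb R$.

*Estimation error.* Call $(s-\epsilon,s)$, $\{s\}$ and $(s,s+\epsilon)$ the pieces at $s$, omitting any that leave $\mathcal I$. For each realization of $O_1$ and all small $\epsilon$, each piece is contained in $O_1$ or disjoint from it. Apply (3) to the midpoints of a piece at $s$ and a piece at $t$. By bounded convergence, for small $\epsilon$ both pieces lie in $O_1$ with positive probability.

By compactness, finitely many products of such pieces cover $\mathcal I^2$. The strong law of large numbers gives $\liminf_n\inf_{s,t}N(s,t)/n>0$ almost surely. Hence, for some $C$ and all large $n$,

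$$|\hat\rho(s,t)-\rho(s,t)|\le\frac Cn\Big|\sum_{i=1}^nU_i(s,t)\{X_i(s)X_i(t)-\rho(s,t)\}\Big|.$$

The summands are independent, identically distributed, centered and square integrable in $L^2(\mathcal I^2)$, and also in $L^2(\mathcal I)$ when $s=u$ is fixed. Put $\epsilon_n=(n^{-1}\log\log n)^{1/2}$. By the law of the iterated logarithm in Hilbert spaces (Ledoux and Talagrand, 1991, Chapter 8), the errors of $\hat{\mathscr R}_{OO}$ and $\hat{\mathscr R}_{MO}$ are almost surely $O(\epsilon_n)$ in Hilbert–Schmidt norm. As $\epsilon_n=o(\alpha_n)$, the inverse in (2) eventually exists and has norm at most $2/\alpha_n$.

Let $\hat{\mathscr A}^{(\alpha)}$ be the operator in (2), and let $\mathscr A^{(\alpha)}=\mathscr R_{MO}(\mathscr R_{OO}+\alpha\mathscr I_O)^{-1}$. The squared Hilbert–Schmidt norm of $\mathscr A^{(\alpha)}$ is

$$\sum_j\frac{\lambda_j\|\psi_j\|^2}{(\lambda_j+\alpha)^2}\le\frac1{4\alpha}\sum_j\|\psi_j\|^2.$$

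Moreover,

$$\hat{\mathscr A}^{(\alpha)}-\mathscr A^{(\alpha)}=\{\hat{\mathscr R}_{MO}-\mathscr R_{MO}-\mathscr A^{(\alpha)}(\hat{\mathscr R}_{OO}-\mathscr R_{OO})\}(\hat{\mathscr R}_{OO}+\alpha\mathscr I_O)^{-1}.$$

At $\alpha=\alpha_n$ this difference has operator norm $O(\epsilon_n\alpha_n^{-3/2})$, which tends to zero by (4).

*Regularization error.* Put

$$F(\alpha)=\mathscr A^{(\alpha)}X_O=\sum_j\frac{\lambda_j}{\lambda_j+\alpha}\xi_j\psi_j.$$

Since $|\lambda/(\lambda+\alpha)-1_{[\lambda>\alpha]}|\le\min(\lambda/\alpha,\alpha/\lambda)$, summing two geometric series gives

$$\sum_{m\ge0}\mathbb E\|F(2^{-m})-\tilde X_M^{[m]}\|^2\le\frac83\sum_j\|\psi_j\|^2.$$

The function $F$ is continuously differentiable. By the Cauchy–Schwarz inequality,

$$\sum_{m\ge0}\mathbb E\sup_{2^{-m-1}\le\alpha\le2^{-m}}\|F(\alpha)-F(2^{-m})\|^2\le\log2\int_0^\infty\alpha\,\mathbb E\|F'(\alpha)\|^2d\alpha=\frac{\log2}6\sum_j\|\psi_j\|^2,$$

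where we used $\int_0^\infty\alpha\lambda^2(\lambda+\alpha)^{-4}d\alpha=1/6$. The random variables under the expectations on the two left-hand sides therefore tend to zero almost surely. This proves (i).

*Convergence of the series.* Let $Z$ be a finite sum of terms of (1) with $\mathbb E\|Z\|^2\le v$. Expanding $Z$ in an orthonormal basis gives $\|Z\|^2/v=\sum_kp_k\eta_k^2$, with $p_k\ge0$, $\sum_kp_k\le1$ and $\eta_k\in H_O$ of unit variance. By convexity,

$$\mathbb E(\|Z\|^2-x^2v)_+\le v\,\tau_X(x). \tag{6}$$

Fix indices $a\le b$. Discard the terms with $\psi_j=0$ and rescale so that $\sum_{j=a}^b\|\psi_j\|^2=1$. Assign to the terms consecutive open intervals $I_j\subset(0,1)$ of lengths $\|\psi_j\|^2$.

For a closed dyadic interval $J$, let $Z_J$ be the sum of the terms with $I_j\subset J$. Let $Z_J'$ be the one among them whose interval contains the midpoint of $J$, or zero if there is none. Both have second moment at most $|J|$.

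Let $J^-$ and $J^+$ be the left and right halves of $J$. An initial partial sum of $Z_J$ is either an initial partial sum of $Z_{J^-}$, or $Z_{J^-}+Z_J'$ plus an initial partial sum of $Z_{J^+}$. Iterating from $J=[0,1]$ until the sums are empty yields

$$\max_{a\le k\le b}\Big\|\sum_{j=a}^k\xi_j\psi_j\Big\|\le\sum_{l\ge0}\Big(\max_{|J|=2^{-l}}\|Z_J\|+\max_{|J|=2^{-l}}\|Z'_J\|\Big).$$

By (6) with $v=2^{-l}$ and $x=2^{l/4}$,

$$\mathbb E\max_{|J|=2^{-l}}\|Z_J\|^2\le2^{-l/2}+\sum_{|J|=2^{-l}}\mathbb E(\|Z_J\|^2-2^{-l/2})_+\le2^{-l/2}+\tau_X(2^{l/4}).$$

The same bound holds for $Z'_J$. The square roots of these bounds are summable by (5). Undoing the scaling and letting $b\to\infty$, we obtain a constant $C$, not depending on $a$, such that

$$\mathbb E\sup_{k\ge a}\Big\|\sum_{j=a}^k\xi_j\psi_j\Big\|^2\le C\sum_{j\ge a}\|\psi_j\|^2.$$

Thus (1) is almost surely Cauchy, and its limit is $\tilde X_M$. Together with (i), this proves (ii). $\square$

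The comparison with dyadic spectral sums is a classical device, used by Gaposhkin (1977) for ergodic averages. The halving argument is also classical; see Erdős (1943) and Christ and Kiselev (2001). Kashin and Limonova (2020) treat maximal partial sums under logarithmic moment conditions.

For deterministic $\alpha_n$, part (i) shows that the ridge method is optimal in probability for every curve. The proof does not use the independence of $X$ and the training sample.

### 2.2 Comparison with arbitrary methods

A *model* is a set of distributions of curves. We call a model *linearly closed* if, together with $X$, it contains every curve whose values lie in the mean square closed linear span of

- the values of countably many independent copies of $X$, and
- an independent sequence of independent standard normal variables.

All curves, and all Gaussian curves, form linearly closed models. Section 3 gives further examples. Some requirement of this kind is needed to compare methods, because in a model with a single member one can simply output $\tilde X_M$.

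**Theorem 2.** *For a linearly closed model $\mathcal P$, the following are equivalent.*

*(a) With complete training curves, some method is almost surely optimal throughout $\mathcal P$.*

*(b) The series (1) converges almost surely in $L^2(M)$ for every member of $\mathcal P$.*

*(c) Whenever (3) and (4) hold, the ridge method is almost surely optimal throughout $\mathcal P$.*

The main step is to force an arbitrary method to pass through all partial sums of a given series. We do so by hiding each informative variable among many independent copies of itself.

Let $Y$ be a curve and $\zeta_1,\zeta_2,\dots$ finite-dimensional random vectors. Write $\Xi_k=(Y,\zeta_1,\dots,\zeta_k)$ and assume that

$$\operatorname{law}(\Xi_k,\zeta_{k+1})\ll\operatorname{law}(\Xi_k)\otimes\operatorname{law}(\zeta_{k+1})\quad\text{for all }k\ge1. \tag{7}$$

Take an array of mutually independent vectors, indexed by $(k,l)\in\mathbb N^2$ and independent of $(Y,\zeta_1,\zeta_2,\dots)$, in which every entry of row $k$ is distributed as $\zeta_k$.

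Let $\mathbf a=(a_1,a_2,\dots)$ be a finite or infinite sequence of positive integers. For each $k$ up to the length of $\mathbf a$, replace entry $(k,a_k)$ by $\zeta_k$ itself. Let $V^{\mathbf a}$ consist of $Y$ and the resulting array. The phrase "under $\mathbf a$" will mean that $V_0,V_1,\dots$ are independent copies of $V^{\mathbf a}$.

**Lemma 1.** *Assume (7). Let $G_n$ be fixed $L^2(M)$-valued measurable functions of $V_0,\dots,V_n$ and an independent randomization. Let $S_k$ be an $L^2(M)$-valued measurable function of the vectors $\zeta_1,\dots,\zeta_k$ belonging to $V_0$. Suppose that, for every $k\ge1$, $G_n\to S_k$ in probability under every $\mathbf a$ of length $k$. Then there are an infinite sequence $\mathbf a$ and integers $n_1<n_2<\cdots$ such that, under $\mathbf a$,*

$$\pi_k=\frac1{n_k}\#\{n\le n_k:\|G_n-S_k\|>1/k\}\to0\quad\text{almost surely.} \tag{8}$$

*Proof.* Let $P^n_{\mathbf a}$ be the law of $(V_0,\dots,V_n)$ under $\mathbf a$. Let $d_{\rm TV}$ denote the supremum over events of the difference between two laws. We first show that, for fixed $n$ and $\mathbf a$ of length $k$,

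$$d_{\rm TV}\Big(\frac1L\sum_{l=1}^LP^n_{(\mathbf a,l)},\,P^n_{\mathbf a}\Big)\to0\quad\text{as }L\to\infty. \tag{9}$$

Let $h$ be the density in (7). The density of $P^n_{(\mathbf a,l)}$ with respect to $P^n_{\mathbf a}$ is

$$D_l=\prod_{i=0}^nh\{\Xi_{k,i},V_i(k+1,l)\}.$$

Here $V_i(k+1,l)$ is the indicated entry of the array, and $\Xi_{k,i}$ is read from $V_i$ using $\mathbf a$. Under $P^n_{\mathbf a}$ and conditionally on $\Xi_{k,0},\dots,\Xi_{k,n}$, the variables $D_l$ are independent and identically distributed with mean one. Their averages tend to one almost surely, and hence in $L^1$ by Scheffé's lemma. This proves (9).

Set $L_1=1$ and $n_0=0$. Given $L_1,\dots,L_k$, consider the finitely many $\mathbf a$ of length $k$ with $a_j\le L_j$ for all $j$. By the assumed convergence we can choose $n_k>n_{k-1}$ so that $\mathbb E\pi_k\le2^{-k}$ under each of them. Then choose $L_{k+1}$ so that, for each of them, the distance in (9) with $n=n_k$ and $L=L_{k+1}$ is at most $2^{-k}$.

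Now draw the $a_j$ independently and uniformly from $\{1,\dots,L_j\}$. Fix $k$ and condition on $a_1,\dots,a_k$. For $k\le m\le\infty$, let $\bar P_m$ be the law of $(V_0,\dots,V_{n_k})$ under the first $m$ terms of $\mathbf a$, averaged over the terms after the $k$th. For finite $m\ge k$ we have $n_k\le n_m$, so $d_{\rm TV}(\bar P_{m+1},\bar P_m)\le2^{-m}$. Consequently,

$$d_{\rm TV}(\bar P_m,\bar P_k)\le2^{1-k}.$$

The laws $\bar P_\infty$ and $\bar P_m$ agree on events determined by the curves $Y$ and the first $m$ rows of the arrays. As $m$ varies, these events form a generating algebra. The last bound therefore holds for $m=\infty$ too.

Given $a_1,\dots,a_k$, the variable $\pi_k$ is a $[0,1]$-valued function of $V_0,\dots,V_{n_k}$ and the randomization. Under the random infinite sequence its expectation is thus at most $3\cdot2^{-k}$. Hence $\sum_k\pi_k<\infty$ almost surely. By Fubini's theorem, (8) holds under some fixed infinite $\mathbf a$. $\square$

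We turn the arrays into curves as follows. Suppose that $Y$ vanishes on $O$ and that the coordinates of all the $\zeta_k$ together are centered and orthonormal. Then the scalar coordinates of the array in $V^{\mathbf a}$ are orthonormal as well. List them as $\xi_1^{\mathbf a},\xi_2^{\mathbf a},\dots$ in an order that does not depend on $\mathbf a$, possibly interlaced with additional independent signs. A *sign* is a variable uniform on $\{-1,1\}$.

Take $f_j\in C(\mathcal I)$ with nonzero orthogonal restrictions to $O$, and define

$$Z^{\mathbf a}=\sum_j\xi_j^{\mathbf a}f_j,\qquad X^{\mathbf a}=Z^{\mathbf a}+Y. \tag{10}$$

The $f_j$ will be chosen so that the series converges in $C(\mathcal I)$, almost surely and in fourth mean.

The $\xi_j^{\mathbf a}$ are then standardized scores of $X_O^{\mathbf a}$. If $\mathbf a$ has length $k$, the best linear reconstruction of $X^{\mathbf a}$ is $Z_M^{\mathbf a}+S_k$, where $S_k(u)$ is the projection of $Y(u)$ on the coordinates of $\zeta_1,\dots,\zeta_k$. Indeed, all other scores are independent of $Y$.

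Let $V_0$ generate the new curve and $V_1,V_2,\dots$ the training curves. Include the additional signs and any observation sets in the randomization. For a given method,

$$G_n=\hat X_n-Z^{\mathbf a}_M \tag{11}$$

is a function of these variables whose form does not depend on $\mathbf a$. If the method is optimal in probability for every $X^{\mathbf a}$ with $\mathbf a$ finite, Lemma 1 applies to (11).

*Proof of Theorem 2.* Theorem 1(i) shows that (b) implies (c), and (c) clearly implies (a). Suppose that (a) holds, but that (1) diverges with positive probability for some $X$ in $\mathcal P$.

Choose a nondegenerate closed interval $J\subset M$. Let $w$ be a continuous function equal to one on $J$ and to zero on $O$. Let $\kappa:\mathcal I\to\mathcal I$ be continuous and map $J$ affinely onto $\mathcal I$. Put $Y(t)=w(t)X\{\kappa(t)\}$ and $y_j=\mathbb E(\xi_jY_M)$. A change of variable on $J$ shows that $\sum_j\xi_jy_j$ diverges in $L^2(M)$ whenever (1) does.

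Set $\zeta_k=(\xi_k+g_k)/\sqrt2$, where the $g_k$ are independent standard normal variables, independent of $X$. The $\zeta_k$ are orthonormal. The conditional law of $\zeta_{k+1}$ given $\Xi_k$ has a Lebesgue density, and its marginal law has an everywhere positive one. So (7) holds. Furthermore,

$$S_k=\frac12\sum_{j\le k}(\xi_j+g_j)y_j.$$

The partial sums of $\sum_jg_jy_j$ form an $L^2$-bounded martingale and converge almost surely. Hence $S_k$ diverges with positive probability.

Use (10) without additional signs. The fourth moments of the $\xi_j^{\mathbf a}$ are finite and do not depend on $\mathbf a$. We may therefore scale the $f_j$ so that $\sum_j\|f_j\|_\infty\{\mathbb E(\xi_j^{\mathbf a})^4\}^{1/4}<\infty$. By linear closure, every $X^{\mathbf a}$ belongs to $\mathcal P$.

Apply Lemma 1 to the method in (a). Under the resulting infinite $\mathbf a$, almost surely, for each large $k$ there is an $n\in(n_k/2,n_k]$ with $\|G_n-S_k\|\le1/k$. But $G_n$ converges almost surely by (a). So $S_k$ converges almost surely, which is a contradiction. $\square$

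### 2.3 Sharpness of the integral test

Let $\tau$ be a nonincreasing function on $[1,\infty)$ with $x^{-2}\le\tau(x)\le1$. The lower bound is mild, since adding $x^{-2}$ to a function does not affect the test (5).

Let $\rho_0$ be the covariance function of any continuous Gaussian process on $O$ of infinite rank, and fix its eigenfunctions. Denote by $\mathcal P(\tau,\rho_0)$ the model of all curves such that

$$\rho=\rho_0\text{ on }O\times O,\qquad|\xi_j|\le3\text{ for all }j,\qquad\tau_X(x)\le\tau(x)\text{ for }x\ge300.$$

If $\int_1^\infty\tau(x)^{1/2}x^{-1}dx<\infty$, Theorem 1(ii) applies throughout this model. Otherwise every method fails somewhere on it.

**Theorem 3.** *Suppose that $\int_1^\infty\tau(x)^{1/2}x^{-1}dx=\infty$. Let the observation sets have any distribution, complete observation included. For every method that is optimal in probability throughout $\mathcal P(\tau,\rho_0)$, there is a member of this model such that, almost surely, $\tilde X_M=X_M$ and*

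$$\limsup_{N\to\infty}\frac1N\#\{n\le N:\|\hat X_n-X_M\|>C\}=1\quad\text{for every }C>0.$$

*In particular, no method is almost surely optimal throughout $\mathcal P(\tau,\rho_0)$.*

Thus the failure occurs for a curve whose missing part is exactly linearly determined by its observed part. It affects almost every realization, at a set of sample sizes of upper density one.

We need a divergent orthogonal series with controlled tails. It is a weighted periodic version of Menshov's construction from the Hilbert matrix (see Kashin and Saakyan, 1989).

**Lemma 2.** *For $\tau$ as in Theorem 3 there are centered orthonormal variables $\gamma_k$, each taking finitely many values, and square summable numbers $c_k$ with the following properties.*

*(i) The mean square sum $\Gamma=\sum_kc_k\gamma_k$ satisfies $|\Gamma|\le1$, while $\limsup_k\sum_{j\le k}c_j\gamma_j=\infty$ almost surely.*

*(ii) Let $\eta$ belong to the closed linear span of countably many independent copies of the sequence $(\gamma_k)$ and of further independent signs. If $\mathbb E\eta^2\le1$, then $\mathbb E(\eta^2-x^2)_+\le\tau(x)$ for $x\ge300$.*

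*Proof.* Put $b_q=\tau(q)^{1/2}/2$, so that $\sum_qb_q/q=\infty$. We first construct a block of $d=2Q+1$ variables.

Let $\nu$ be uniform on $\{1,\dots,d\}$ and put $\theta=2\pi\nu/d$. Let $r_0,r_q,r_q'$ be independent signs, independent of $\nu$. For $1\le q\le Q$ define

$$A_q=\sqrt2\,b_q\cos q\theta+(1-b_q^2)^{1/2}r_q,\qquad B_q=\sqrt2\,b_q\sin q\theta+(1-b_q^2)^{1/2}r_q'.$$

The $d$ variables $r_0,A_q,B_q$ are centered and orthonormal. With $\omega_j=2\pi(j-1/2)/d$, set

$$\gamma_j=d^{-1/2}\Big\{r_0+\sqrt2\sum_{q=1}^Q(B_q\cos q\omega_j-A_q\sin q\omega_j)\Big\},\qquad j=1,\dots,d.$$

This is an orthogonal transformation, so the $\gamma_j$ are orthonormal. The sums $T_m=d^{-1/2}\sum_{j\le m}\gamma_j$ satisfy $\mathbb ET_m^2\le1$ and $T_d=r_0$.

The part of $\gamma_j$ that depends on $\theta$ is $2d^{-1/2}\sum_qb_q\sin\{q(\theta-\omega_j)\}$. The identity $\sum_{i=1}^m\sin\{(i-1/2)y\}=(1-\cos my)/\{2\sin(y/2)\}$ gives

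$$\mathbb E(T_\nu\mid\nu)=\sum_{q=1}^Qe_q(1-\cos q\theta),\qquad e_q=\frac{b_q}{d\sin(\pi q/d)}\in\Big[\frac{b_q}{\pi q},\frac{b_q}{2q}\Big].$$

This conditional mean has variance $\sum_qe_q^2/2\le1$. The conditional variance of $T_\nu$ given $\nu=m$ is the variance of the sign part of $T_m$, which is at most one. Therefore

$$\mathbb ET_\nu\ge\frac1\pi\sum_{q\le Q}\frac{b_q}q,\qquad\operatorname{var}T_\nu\le2.$$

Concatenate independent blocks $p=1,2,\dots$, with sizes $d_p$ so large that $\mathbb ET_\nu\ge4^p$ in block $p$. Give every variable of block $p$ the coefficient $2^{-p}d_p^{-1/2}$. These coefficients are square summable. Each complete block contributes $\pm2^{-p}$, so $|\Gamma|\le1$. By Chebyshev's inequality, with probability at least $1-8\cdot16^{-p}$ some partial sum ending in block $p$ is at least $2^{p-1}-1$. The Borel–Cantelli lemma proves (i).

For (ii), by continuity it suffices to consider a finite linear combination $\eta$ of signs and of variables $A_q,B_q$ from independent blocks. The squares of its coefficients sum to at most one. Fix $x\ge300$ and write $\eta=\eta'+\eta''$, where $\eta''$ collects the trigonometric terms with frequency $q>x$. Then $\mathbb E\eta''^2\le\tau(x)/4$.

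The variable $\eta'$ is a sum of independent centered terms, namely multiples of signs and one trigonometric polynomial for each block. If the squared coefficients of a block sum to $\sigma^2$, its polynomial is bounded by $(2x)^{1/2}\sigma$. The squared bounds of all terms thus sum to at most $2x+1\le3x$. Hoeffding's inequality gives $P(2\eta'^2>y)\le2e^{-y/(12x)}$. Integrating over $y>x^2$, we find

$$\mathbb E(\eta^2-x^2)_+\le\mathbb E(2\eta'^2-x^2)_++2\mathbb E\eta''^2\le24xe^{-x/12}+\tau(x)/2.$$

For $x\ge300$ the first term is at most $x^{-2}/2\le\tau(x)/2$. $\square$

*Proof of Theorem 3.* We spread each $\gamma_k$ of Lemma 2 over many bounded scores. Choose an integer $s_k\ge\max\gamma_k^2$ and new independent signs $r_{k1},\dots,r_{ks_k}$ with average $\bar r_k$. Let $\zeta_k$ have coordinates

$$\zeta_k(i)=s_k^{-1/2}\gamma_k+r_{ki}-\bar r_k,\qquad i=1,\dots,s_k.$$

All these coordinates are centered, orthonormal and bounded by 3, and $\gamma_k=s_k^{-1/2}\sum_i\zeta_k(i)$. Condition (7) holds because each $\zeta_k$ takes finitely many values. Put $Y=\Gamma w$, where $w(t)$ is the distance from $t$ to $O$. Then $S_k=w\sum_{j\le k}c_j\gamma_j$.

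Let $\lambda_j,\varphi_j$ be the eigenvalues and eigenfunctions of $\rho_0$. Extend $\lambda_j^{1/2}\varphi_j$ to $f_j\in C(\mathcal I)$, linearly across the gaps of $O$ and constantly beyond its extreme points. This extension is linear and preserves the supremum norm.

The Karhunen–Loève series of a continuous Gaussian process converges uniformly, almost surely and in every $L^p$. The same is then true of every subseries with the normal variables replaced by signs. These facts follow from the Itô–Nisio theorem and the comparison of sign averages with Gaussian averages (Ledoux and Talagrand, 1991, Chapters 2–4). In particular, $\|f_j\|_\infty\to0$.

In (10), place the coordinates of the array at an infinite set of indices over which $\|f_j\|_\infty$ is summable. Place independent signs at all other indices. The series then converges as required. Every $X^{\mathbf a}$ has covariance $\rho_0$ on $O\times O$ and scores bounded by 3. By Lemma 2(ii), it belongs to $\mathcal P(\tau,\rho_0)$.

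Take the infinite sequence $\mathbf a$ supplied by Lemma 1 for (11). For $X=X^{\mathbf a}$, all the $\gamma_k$ lie in $H_O$. Hence so does $\Gamma$, and $\tilde X_M=X_M$. Finally, on $M$,

$$\hat X_n-X_M=(G_n-S_k)+w\Big(\sum_{j\le k}c_j\gamma_j-\Gamma\Big).$$

By Lemma 2(i), the norm of the second term is almost surely unbounded in $k$. By (8), the first term has norm at most $1/k$ for all but a vanishing fraction of the indices $n\le n_k$. This proves the theorem. $\square$

Theorem 3 concerns models that put no quantitative restriction on the optimal operator. To see how little is needed to escape it, recall the Rademacher–Menshov theorem: an orthogonal series $\sum_mD_m$ converges almost surely if $\sum_m\mathbb E\|D_m\|^2\log^2m<\infty$. Its proof applies unchanged to Hilbert space valued terms. Applied to the increments of $\tilde X_M^{[m]}$, it shows that under (3) and (4) the ridge method is almost surely optimal, whatever the tails, if

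$$\sum_j\|\psi_j\|^2\{\log\log(3+\lambda_j^{-1})\}^2<\infty.$$

### 2.4 The conditional expectation

One might expect the best nonlinear reconstruction to be at least as hard to learn as the best linear one. It asks more of the observation sets, but it needs no condition like (5). Let $M_1=\mathcal I\setminus O_1$, write $|M_1|$ for its length, and consider the condition

$$P(|M_1|<\epsilon)>0\quad\text{for every }\epsilon>0. \tag{12}$$

This allows every training curve to be incomplete.

**Theorem 4.** *Under (12), for every $O$ there is a method such that*

$$\sup_{u\in M}|\hat X_n(u)-\mathbb E(X\mid X_O)(u)|\to0\quad\text{almost surely}$$

*for every random element $X$ of $C(\mathcal I)$ with $\mathbb E\|X\|_\infty<\infty$. Conversely, suppose that the number of intervals in $O_1$ is bounded and (12) fails. Then, for some $O$, no method converges in probability in $L^2(M)$ to $\mathbb E(X_M\mid X_O)$ for all bounded curves.*

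*Proof.* We adapt the nested partitioning approach to pointwise regression (Algoet, 1999; Györfi et al., 2002).

Draw independent uniform points $t_1,t_2,\dots$ in $\mathcal I$. Let $E_k$ be the set of $k$-tuples that belong to $O_1^k$ with probability zero. By Fubini's theorem, $E_k\cap O_1^k$ is almost surely a Lebesgue null set. So $E_k$ has measure at most $k|M_1|$ almost surely, and hence measure zero by (12). We may therefore condition on a dense sequence $(t_k)$ such that each $\mathcal T_k=\{t_1,\dots,t_k\}$ lies in $O_1$ with positive probability.

Let $\mathcal G_k$ be generated by the events $\{X(t)\le i2^{-k}\}$, for $t\in\mathcal T_k\cap O$ and integers $|i|\le k2^k$. These $\sigma$-fields increase and generate $\sigma(X_O)$. The number of atoms of $\mathcal G_k$ is at most $K_k=(2k2^k+2)^k$.

Truncate the values $X(t)$, $t\in\mathcal T_k$, to $[-k,k]$. Let $W_k$ be the broken line through them, constant beyond the extreme knots. Then $\|W_k-X\|_\infty\to0$ and $\|W_k-X\|_\infty\le2\|X\|_\infty$. Dominated convergence for conditional expectations along a filtration (Hunt's lemma) gives $\mathbb E(\|W_k-X\|_\infty\mid\mathcal G_k)\to0$ almost surely. The closed $C(\mathcal I)$-valued martingale $\mathbb E(X\mid\mathcal G_k)$ converges almost surely to $\mathbb E(X\mid X_O)$. Thus

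$$\|\mathbb E(W_k\mid\mathcal G_k)-\mathbb E(X\mid X_O)\|_\infty\to0\quad\text{almost surely.}$$

Take the first $N_k=k^5K_k$ training curves whose observation sets contain $\mathcal T_k$. They are independent copies of $X$, and their atoms and broken lines are observable. Let $\hat W_k$ be the average of the broken lines of those that fall in the same atom as $X$, or zero if there are none.

On an atom of probability $p>0$, the number $B$ of such curves is binomial with parameters $N_k$ and $p$. The mean squared error at each knot is at most $k^2\mathbb E\{1/\max(B,1)\}\le2k^2/(N_kp)$. Averaging over atoms and summing over knots gives

$$\mathbb E\|\hat W_k-\mathbb E(W_k\mid\mathcal G_k)\|_\infty^2\le2k^3K_k/N_k=2k^{-2}.$$

This is summable, so $\hat W_k\to\mathbb E(X\mid X_O)$ uniformly, almost surely. Let $\hat X_n=\hat W_{k_n}$, where $k_n$ is the largest level computable from the first $n$ training curves, and let $\hat X_n=0$ if there is none. Since $k_n\to\infty$ almost surely, the first claim follows.

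For the converse, there is an integer $d\ge2$ such that $M_1$ almost surely contains the interior of one of the $d$ equal cells of $\mathcal I$. Let $h_j$ be a nonzero continuous function supported inside cell $j$. Put $X=\sum_jr_jh_j$, where $(r_1,\dots,r_d)$ is uniform either on the sign vectors with product $1$ or on those with product $-1$. Let $O$ be the union of the first $d-1$ closed cells.

In both cases any $d-1$ of the signs are independent. The training data and $X_O$ therefore have the same joint law in the two cases. Yet $\mathbb E(X_M\mid X_O)$ equals $r_1\cdots r_{d-1}h_d$ in one case and its negative in the other. $\square$

Under (12), this method recovers in the limit the missing part of the curve constructed in Theorem 3. There is no contradiction, because the method is not required to track the best linear reconstruction under the other members of the model.

## 3 Illustration

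Almost sure convergence cannot be decided from a finite simulation, so our examples are analytic. Conditions (3) and (4) are assumed throughout.

**Case 1 (bounded kurtosis).** Suppose that $\mathbb E\eta^4\le C(\mathbb E\eta^2)^2$ for all linear combinations $\eta$ of values of $X$, with $C$ depending on $X$. Such curves form a linearly closed model. It contains all Gaussian curves, including the three simulation models of Kraus and Stefanucci (2020). Since $(\eta^2-x^2)_+\le\eta^4/(4x^2)$, condition (5) holds. The ridge method is almost surely optimal, whether or not the optimal operator is bounded. The familiar weaker assumption $\sup_j\mathbb E\xi_j^4<\infty$ is not enough for any method, by Theorem 3.

**Case 2 (logarithmic tails).** Consider the curves with $\tau_X(x)=O\{(\log x)^{-\beta}\}$, where $\beta>0$ is given. If $\beta>2$, the ridge method is almost surely optimal for all of them. If $\beta\le2$, no method is, by Theorem 3 with $\tau(x)=(1+\log x)^{-2}$.

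**Case 3 (Gaussian curves with shot noise).** Let $W$ be a Brownian motion and $\Pi$ an independent Poisson process of rate one. Consider all curves of the form

$$X(t)=\int_0^\infty a(t,s)\,dW(s)+\int_0^\infty b(t,s)\,\{d\Pi(s)-ds\},$$

with deterministic kernels that are square integrable in $s$. This model is linearly closed, because countably many independent copies of $(W,\Pi)$ can be realized on disjoint parts of the half-line.

By Theorems 1(i) and 3, there is a curve $X^*$ for which (1) diverges with positive probability. Represent it as $b(\cdot,U)$ with $U$ uniform on $[0,1]$, and put $X(t)=\int_0^1b(t,s)\,d\Pi(s)$. Since $X^*$ is centered, $X$ belongs to the model and has the same covariance as $X^*$. Given $\Pi(1)=1$, it also has the same distribution as $X^*$. Its series (1) therefore diverges with positive probability.

By Theorem 2, no method is almost surely optimal throughout this model. Without the Poisson term the ridge method is almost surely optimal, by Case 1. With it, the ridge method with deterministic $\alpha_n$ is still optimal in probability, and no other method can strengthen this to almost sure convergence on the whole model.
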